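\documentclass[12pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Uu}{\overline{\Upsilon}}
\newcommand{\Ul}{\underline{\Upsilon}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Non-Uniqueness of Indifference Strategies]{Non-Uniqueness of Indifference Strategies\\ in Worst-Case Optimal Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the indifference principle of worst-case portfolio optimization still determines the strategy when volatility is stochastic. We consider logarithmic utility, a constant Merton fraction $\alpha>0$ and one possible crash of height $l$. There is either one indifference strategy or a continuum of them, and only the smallest is optimal. For one-factor variance diffusions satisfying a drift bound and a limit condition at infinity, an integral test and the speed of an explicit travelling wave decide between these cases for all crash heights but at most one. If the variance $z$ has linear mean reversion and diffusion coefficient proportional to $z^\gamma$, and $\alpha l<1$, there is a continuum for $\frac12<\gamma<\frac32$, while uniqueness holds for $\gamma=\frac12$ and $\gamma>\frac32$. Heston's model is thus a borderline case. For the $3/2$ model we find the exact critical crash height. In the Hull--White, Scott and rough Bergomi models, uniqueness fails exactly when $\alpha l<1$. In these lognormal models without jumps, the utility loss of the largest indifference strategy grows like $l^{-2}$ as $l\downarrow0$, although the optimal loss tends to zero.
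\end{abstract}

\subjclass[2020]{91G10, 60H10, 35K57, 93E20}
\keywords{Worst-case approach, indifference strategies, backward stochastic differential equations, stochastic volatility, travelling waves, strict local martingales}

\maketitle

\section{Introduction}

A crash is a rare event, and its distribution is hard to estimate. The worst-case approach, which goes back to Hua and Wilmott \cite{HW}, therefore specifies only how far prices may fall. The investor maximizes expected utility under the least favourable choice of the crash time.

Korn and Wilmott \cite{KW} solved this problem for logarithmic utility and constant coefficients. Their strategy yields the same expected utility whenever the crash occurs, and also if it never does. This \emph{indifference principle} was developed by Korn and Menkens \cite{KM}, related to HJB systems by Korn and Steffensen \cite{KSt}, and given a martingale formulation by Seifried \cite{Sei}. Later extensions include stochastic interest rates \cite{EK} and stress scenarios \cite{KMu}. With one asset and constant coefficients, indifference amounts to an ordinary differential equation with a unique solution.

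The work closest to ours is that of Desmettre, Merkel, Mickel and Steinicke \cite{DMMS}, who allow the excess return and the volatility $\sigma$ to be stochastic. They characterize indifference strategies by a backward stochastic differential equation (BSDE) for the utility crash exposure, and they prove optimality when the Merton strategy is constant. Their existence theorem requires only polynomial moments. Their uniqueness theorem requires an exponential moment of $\sigma^2$, which is available in the models of Heston \cite{Hes} and Bates \cite{Bat}. It is not available under lognormal volatility \cite{HuW,Sco,BFG} or in the $3/2$ model \cite{Lew}.

This leads to our question: \emph{can an investor be indifferent to the crash in more than one way?} She can, in standard models, and all but one of these ways are strictly suboptimal.

The answer connects with a second line of research, on stochastic volatility models in which the asset price is a strict local martingale; see Sin \cite{Sin}, Andersen and Piterbarg \cite{AP}, Mijatovi\'c and Urusov \cite{MU} and, for rough volatility, Gassiat \cite{Gas}. The exponents $\frac12$ and $\frac32$ that appear below are familiar from \cite{AP}. In our problem, however, the correlation between asset and volatility plays no role.

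We work in the model of \cite{DMMS}, with a constant Merton fraction $\alpha>0$ and a crash of height $l$. Our results are as follows.
\begin{itemize}
\item We describe all indifference strategies. Their utility losses fill a compact interval, and only the smallest strategy is optimal (Theorems~\ref{thm:set} and~\ref{thm:opt}).
\item For variance diffusions satisfying assumption \eqref{M} below, we decide uniqueness for all crash heights but at most one (Theorem~\ref{thm:markov}). Away from that height, and for $\alpha l<1$, uniqueness is equivalent to the martingale property of an explicit stochastic exponential (Corollary~\ref{cor:bubble}).
\item For two standard families the classification includes the critical height (Corollaries~\ref{cor:cev} and~\ref{cor:32}). For example, if the variance follows $dz=\kappa z(\theta-z)dt+\tilde\varsigma z^{3/2}d\hat W$, uniqueness fails if and only if
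\[
\frac1l>\alpha+\tilde\varsigma+\frac{2\kappa}{\tilde\varsigma}.
\]
\item For a class of lognormal models containing rough Bergomi, uniqueness fails if and only if $\alpha l<1$ (Theorem~\ref{thm:gauss}).
\item In the examples where uniqueness fails, and in the absence of jumps, the largest indifference strategy loses asymptotically $\frac1{2l^2}\E\int_0^T\sigma_t^2dt$ in utility as $l\downarrow0$. The optimal loss is $O(l)$ (Corollary~\ref{cor:loss}).
\end{itemize}

These results also bear on BSDEs with a stochastic Lipschitz constant. Uniqueness for such equations is usually obtained in exponentially weighted spaces \cite{EH,LF,ZLHF} or under conditions of BMO or exponential type \cite{BC,DMMS}. Multiple solutions are known to arise from non-Lipschitz generators \cite{JP}, from non-integrable coefficients \cite{JR}, and outside class (D) \cite{Xing}. In our lognormal examples, the Lipschitz constant and all the solutions have moments of every order. Conversely, we obtain uniqueness in models whose variance has only finitely many moments.

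The additional solutions come from a reaction-diffusion front that enters from infinite variance in finite time. A related mechanism is the explosion of branching Brownian motion with an unbounded branching rate, see It\^o and McKean \cite[Section 5.14]{IM}. Our nonlinearity has a double zero, so linearization does not give the speed of the front. We find the speed from an exact solution, and compare with perturbed waves in the manner of Hadeler and Rothe \cite{HR} and Aronson and Weinberger \cite{AW}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:set} describes the set of indifference strategies. Sections~\ref{sec:markov} and~\ref{sec:gauss} treat Markovian and lognormal volatility. The longer proofs are collected in Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C}.

\section{Financial Market Model and Indifference Strategies}\label{sec:model}

Fix a horizon $T>0$. Let $\hat W,\tilde W$ be Brownian motions and $\nu$ a Poisson random measure, all independent, with augmented natural filtration $(\mathcal F_t)$. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\bar W=(\hat W,\tilde W)^\top$. The L\'evy measure $\vartheta$ of $\nu$ is carried by $[0,l_{\max}]$ and satisfies $\int x\,\vartheta(dx)<\infty$. In the \emph{model without jumps}, $\vartheta=0$ and $l_{\max}=0$.

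There is a money market account with rate $r$, and a risky asset with
\[
dS_t=S_{t-}\Big[(r_t+\lambda_t)dt+\sigma_t\,dW_t-\int x\,\nu(dt,dx)\Big],\qquad W=\rho\hat W+\sqrt{1-\rho^2}\,\tilde W,
\]
where $\rho\in[-1,1]$. At a stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$, the asset also loses the fraction $l\in(l_{\max},1)$ of its value.

The following three assumptions are in force throughout:
\begin{gather}
\begin{gathered}
\sigma>0\text{ is continuous and adapted to the filtration of }\bar W,\\
r\text{ is progressively measurable and }\textstyle\E\int_0^T|r_t|dt<\infty,
\end{gathered}\tag{A}\label{A}\\
\E\int_0^T\sigma_t^2dt<\infty,\tag{B}\label{B}\\
\lambda_t=\alpha\sigma_t^2+\int\frac{x}{1-\alpha x}\vartheta(dx)\quad\text{for a constant $\alpha>0$ with $\alpha l_{\max}<1$}.\tag{C}\label{C}
\end{gather}
The excess return in \eqref{C} is the one used in \cite[Section 6.3]{DMMS}. It makes $\alpha$ the Merton strategy, that is, the maximizer of the growth rate
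\[
\Phi_t(u)=r_t+\lambda_tu-\tfrac12\sigma_t^2u^2+\int\log(1-ux)\vartheta(dx).
\]
Indeed, $\Phi_t(\alpha)-\Phi_t(u)=\frac12\sigma_t^2(u-\alpha)^2+J(u)$, where
\[
J(u)=\int\Big[\log\frac{1-\alpha x}{1-ux}-\frac{(u-\alpha)x}{1-\alpha x}\Big]\vartheta(dx).
\]
We have $J(\alpha)=J'(\alpha)=0$, and $J''$ is non-negative and bounded on $[0,\alpha\vee1/l]$. Hence $0\le J(u)\le c_J(u-\alpha)^2$ on this interval, for a constant $c_J$.

A pre-crash strategy is a continuous adapted process $\pi$ with values in $[0,1/l]$. Its \emph{utility crash exposure} is $\Upsilon^\pi_t=-\log(1-l\pi_t)$, with $\Upsilon^\pi_\infty=0$. Put
\[
Z^\pi_t=-\Upsilon^\pi_t-\int_0^{t\wedge T}\big(\Phi_s(\alpha)-\Phi_s(\pi_s)\big)ds,\qquad t\in[0,T]\cup\{\infty\}.
\]
After the crash it is optimal to hold $\alpha$. The expected logarithmic utility in scenario $\tau$ is then the crash-free Merton value plus $\E[Z^\pi_\tau]$, see \cite[Sections 2--4]{DMMS}. The investor therefore minimizes the \emph{worst-case loss}
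\[
\mathcal L(\pi)=\sup_\tau\E[-Z^\pi_\tau].
\]

\begin{Def}[\cite{Sei,DMMS}]
A strategy $\pi$ is an \emph{indifference strategy} if $Z^\pi$ is a martingale on $[0,T]\cup\{\infty\}$.
\end{Def}

For such a strategy, $\mathcal L(\pi)=\Upsilon^\pi_0$ by optional sampling. We shall use the notation
\[
a=\frac1l-\alpha,\qquad q(y)=\frac{1-e^{-y^+}}{l}-\alpha,\qquad f_t(y)=\tfrac12\sigma_t^2q(y)^2+J\big(\alpha+q(y)\big).
\]
Thus $q(y)$ is the amount by which a position with exposure $y$ exceeds the Merton fraction. If $a>0$, the Merton fraction has the finite exposure $y^M=-\log(1-\alpha l)$, and
\begin{equation}\label{eq:q}
q(y)=a\big(1-e^{-(y-y^M)}\big),\qquad q'(y)=a-q(y),\qquad y>0.
\end{equation}
For every $a$ there is a constant $c_l\ge1$ such that, with $\Lambda_t=c_l(1+\sigma_t^2)$,
\begin{equation}\label{eq:Lip}
0\le f_t(y)\le\Lambda_t,\qquad|f_t(y)-f_t(y')|\le\Lambda_t|y-y'|.
\end{equation}

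\begin{Def}
A continuous adapted process $Y$ of class (D) on $[0,T]$ is a \emph{subsolution} if $Y_T\le0$ and $Y+\int_0^\cdot f_s(Y_s)ds$ is a local submartingale. It is a \emph{supersolution} if $Y_T\ge0$ and the same process is a local supermartingale. It is a \emph{solution} if it is both.
\end{Def}

By \eqref{B} and \eqref{eq:Lip}, the word ``local'' can be omitted. The solutions are therefore the continuous processes with
\begin{equation}\label{eq:BSDE}
Y_t=\E_t\int_t^Tf_s(Y_s)ds,\qquad t\in[0,T].
\end{equation}
The martingale property of $Z^\pi$ between $T$ and $\infty$ means that $\Upsilon^\pi_T=0$. Hence $\pi\mapsto\Upsilon^\pi$ is an order-preserving bijection from indifference strategies to solutions, with inverse $Y\mapsto\alpha+q(Y)$.

\begin{Rem}\label{rem:Lp}
By martingale representation, \eqref{eq:BSDE} is the indifference BSDE
\[
Y_t=\int_t^Tf_s(Y_s)ds-\int_t^T\sigma_{Y,s}\,d\bar W_s
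\]
of \cite[Proposition 26]{DMMS}. Suppose that $\int_0^T\sigma_t^2dt\in L^p$ for some $p>1$. By the inequalities of Doob and Burkholder--Davis--Gundy, $\sup_tY_t$ and $(\int_0^T|\sigma_{Y,s}|^2ds)^{1/2}$ are then in $L^p$ for \emph{every} solution. Restricting to the standard $L^p$ spaces does not exclude any of them.
\end{Rem}

\section{The Set of Indifference Strategies}\label{sec:set}

\subsection{Extremal Solutions to the Indifference BSDE}

The first theorem parametrizes all solutions. It adapts the construction of extremal solutions by Lepeltier and San Mart\'in \cite{LSM} and the Kneser-type theorem of Jia and Peng \cite{JP}, both of which concern continuous generators of linear growth. The proof is in Appendix~\ref{app:A}.

\begin{Thm}\label{thm:set}\hfill
\begin{enumerate}[(i)]
\item There are solutions $\Ul\le\Uu$ such that every supersolution is at least $\Ul$ and every subsolution is at most $\Uu$.
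\item Let $y\in[\Ul_0,\Uu_0]$, and let $N$ be a continuous local martingale with $N_0=0$. Follow the solution of
\[
Y_t=y-\int_0^tf_s(Y_s)ds+N_t
\]
until it first meets $\Ul$ or $\Uu$, and follow that extremal solution afterwards. The result is a solution of \eqref{eq:BSDE}, and every solution arises in this way.
\end{enumerate}
In particular, there is exactly one indifference strategy if $\Ul_0=\Uu_0$. Otherwise there is a continuum of them, and their losses fill the interval $[\Ul_0,\Uu_0]$.
\end{Thm}

We write $\underline\pi$ and $\overline\pi$ for the strategies with exposures $\Ul$ and $\Uu$.

\subsection{Worst-Case Optimality of the Smallest Strategy}

\begin{Thm}\label{thm:opt}
The strategy $\underline\pi$ satisfies $\underline\pi\le\alpha$ and is worst-case optimal. Every other indifference strategy is strictly suboptimal and exceeds $\alpha$ with positive probability. Hence the indifference strategy is unique if and only if $\overline\pi\le\alpha$. This is always the case if $a\le0$.
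\end{Thm}

\begin{proof}
If $a\le0$, every strategy is bounded by $1/l\le\alpha$. If $a>0$, the constant $y^M$ is a supersolution, so $\underline\pi\le\alpha$.

Any indifference strategy $\hat\pi\le\alpha$ is optimal by \cite[Theorem 25]{DMMS}. For completeness, let $\pi$ be any strategy and $\tau=\inf\{t:\pi_t\ge\hat\pi_t\}$. Then $\tau\le T$, because $\hat\pi_T=0$. As $\Phi_t$ increases on $[0,\alpha]$, we have $Z^\pi_\tau\le Z^{\hat\pi}_\tau$, and so $\mathcal L(\pi)\ge\mathcal L(\hat\pi)$.

By Theorem~\ref{thm:set}(ii), $\Ul$ is the only solution starting at $\Ul_0$. Every other indifference strategy therefore has a strictly larger loss, and cannot be bounded by $\alpha$.
\end{proof}

\subsection{Dependence on the Crash Height}

Our non-uniqueness proofs show more than $\overline\pi\not\le\alpha$. They show that $\overline\pi$ may still exceed $\alpha$ whatever has happened so far:
\begin{equation}\tag{R}\label{R}
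\E_t\int_t^T\one_{\{\overline\pi_s>\alpha\}}ds>0\quad\text{a.s., for every }t<T.
\end{equation}
This determines the loss of $\overline\pi$ for small crashes. We indicate the crash height by a superscript.

\begin{Prop}\label{prop:l}
Consider the model without jumps.
\begin{enumerate}[(i)]
\item If uniqueness fails for a crash height $l_0$, it fails for all $l\in(0,l_0)$.
\item If \eqref{R} holds for some $l_0$, then, as $l\downarrow0$, we have $l\overline\pi^l_t\to1$ in probability for each $t<T$, and
\[
l^2\mathcal L(\overline\pi^l)\longrightarrow\frac12\E\int_0^T\sigma_t^2dt.
\]
\end{enumerate}
\end{Prop}

\begin{proof}
Let $a_0$ and $y_0^M$ belong to $l_0$, and let $a$ and $y^M$ belong to $l<l_0$. Under either hypothesis $a_0>0$. Put
\[
w=\Uu^{l_0}-y_0^M,\qquad\zeta=a^2/a_0^2>1,\qquad Y=y^M+\zeta w.
\]
By \eqref{eq:q}, the drift of $Y$ is
\[
-\tfrac12\sigma^2a^2(1-e^{-w})^2\ge-\tfrac12\sigma^2a^2(1-e^{-\zeta w})^2.
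\]
On $\{Y>0\}$ the right-hand side equals $-f^l(Y)$. Also $Y_T=y^M-\zeta y_0^M<0$. By Tanaka's formula, $Y^+$ is a subsolution for the crash height $l$. Therefore $\Uu^l-y^M\ge\zeta w$, which proves (i).

Inserting this inequality into \eqref{eq:BSDE} gives
\[
\Uu^l_t\ge\frac{a^2}2\,\E_t\int_t^T\sigma_s^2\big(1-e^{-w_s^+}\big)^2ds.
\]
The conditional expectation does not depend on $l$, and it is positive for $t<T$ by \eqref{R}. As $a\to\infty$, we get $l\overline\pi^l_t=1-\exp(-\Uu^l_t)\to1$. Finally,
\[
l^2\Uu_0^l=\frac12\E\int_0^T\sigma_t^2\big(l\overline\pi_t^l-l\alpha\big)^2dt,
\]
and dominated convergence applies.
\end{proof}

\section{The Markovian Case}\label{sec:markov}

In this section $\sigma_t^2=z_t$, where
\begin{equation}\label{eq:z}
dz_t=\mu(z_t)dt+\varsigma(z_t)d\hat W_t,\qquad z_0>0,
\end{equation}
with $\mu,\varsigma\in C^1(0,\infty)$ and $\varsigma>0$. Define
\[
\eta(x)=\frac{\varsigma(x)}{\sqrt x},\qquad\beta(x)=\frac{\eta'(x)}2-\frac{\mu(x)}{x\eta(x)},\qquad I=\int_1^\infty\frac{dx}{\sqrt x\,\varsigma(x)}.
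\]
We assume that
\begin{equation}\tag{M}\label{M}
\begin{gathered}
z\text{ does not reach }0,\qquad\mu(x)\le c_\mu(1+x)\text{ for a constant }c_\mu>0,\\
\beta_\infty=\lim_{x\to\infty}\beta(x)\text{ exists in }[-\infty,\infty].
\end{gathered}
\end{equation}
Then $e^{-c_\mu t}(1+z_t)$ is a supermartingale. Hence $z$ does not explode, \eqref{B} holds, and \eqref{eq:Lip} and \eqref{eq:BSDE} give
\begin{equation}\label{eq:apriori}
0\le\Uu_t\le C(1+z_t).
\end{equation}
Here and below, $C$ is a deterministic constant that may change from line to line.

\subsection{From the BSDE to a Travelling Wave}

Fix a smooth function $\chi:(0,\infty)\to[0,1]$ that vanishes on $(0,\frac12]$ and equals $1$ on $[1,\infty)$. Put
\[
F(x)=\int_0^x\frac{\chi(u)}{\eta(u)}du.
\]
By It\^o's formula,
\begin{equation}\label{eq:F}
dF(z_t)=-\beta(z_t)z_t\,dt+\sqrt{z_t}\,d\hat W_t\quad\text{on }\{z_t\ge1\}.
\end{equation}
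On $\{z_t<1\}$, the drift of $F(z)$ is bounded and its squared diffusion coefficient is at most $z_t$.

The following picture explains the result; it is not used in the proofs. In the clock $\int z_tdt$, the process $F(z)$ behaves at high variance like a Brownian motion with drift $-\beta$. Without jumps, the PDE associated with \eqref{eq:BSDE} reads, in the variable $u=F(x)$,
\[
-\frac1x\,\partial_tv=\tfrac12\partial_{uu}v-\beta\,\partial_uv+\tfrac12q(v)^2.
\]
For $a>0$, the function $\phi_*(u)=y^M+\log(1+e^{au})$ satisfies $\phi_*'=q(\phi_*)$. By \eqref{eq:q} it therefore solves
\[
\tfrac12\phi_*''-\tfrac a2\phi_*'+\tfrac12q(\phi_*)^2=0.
\]
This wave joins the Merton fraction $\alpha$ at $u=-\infty$ to the maximal position $1/l$ at $u=+\infty$. Backwards in time, it moves towards low variance with speed $(a/2-\beta)x$. It should arrive from infinity in finite time precisely when this speed is positive and $\int^\infty du/x=I$ is finite.

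\subsection{The Uniqueness Criterion}

Our main theorem confirms this. Recall that the case $a\le0$ is settled by Theorem~\ref{thm:opt}. The proofs for this subsection are in Appendix~\ref{app:B}.

\begin{Thm}\label{thm:markov}
Assume \eqref{M} and $a=1/l-\alpha>0$.
\begin{enumerate}[(i)]
\item If $I<\infty$ and $\beta_\infty<a/2$, there is a continuum of indifference strategies, and \eqref{R} holds. Moreover, for all $K>0$ and $t_1<T$ there is an $x_1$ such that $\Uu_t\ge K$ whenever $t\le t_1$ and $z_t\ge x_1$.
\item If $I=\infty$ or $\beta_\infty>a/2$, the indifference strategy is unique.
\item If $\beta_\infty=a/2$ and $\sup_{x\ge1}x\big(a/2-\beta(x)\big)<\infty$, the indifference strategy is unique.
\end{enumerate}
\end{Thm}

The criterion does not involve the horizon, the initial variance, the correlation or the L\'evy measure. It has the following probabilistic form.

\begin{Cor}\label{cor:bubble}
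In all cases covered by Theorem~\ref{thm:markov}, the indifference strategy is unique if and only if
\[
\exp\Big(\frac a2\int_0^t\sigma_s\,d\hat W_s-\frac{a^2}8\int_0^t\sigma_s^2ds\Big),\qquad t\in[0,T],
\]
is a true martingale.
\end{Cor}

\begin{Rem}
Under \eqref{M}, the only case we leave undecided is that in which $I<\infty$, $\beta_\infty=a/2$ and the supremum in (iii) is infinite. It does not occur in the examples below.
\end{Rem}

\subsection{Concrete Examples}

Let $\kappa,\theta,\tilde\varsigma>0$. Our first example is
\begin{equation}\label{eq:cev}
dz_t=\kappa(\theta-z_t)dt+\tilde\varsigma z_t^\gamma d\hat W_t,\qquad\gamma\ge\tfrac12,
\end{equation}
where we assume $2\kappa\theta\ge\tilde\varsigma^2$ if $\gamma=\frac12$. By Feller's test, $z$ does not reach $0$. The choice $\gamma=\frac12$ gives the Heston and Bates models, and $\gamma=1$ gives the GARCH diffusion.

\begin{Cor}\label{cor:cev}
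In the model \eqref{eq:cev} there is more than one indifference strategy if and only if
\[
\tfrac12<\gamma<\tfrac32\ \text{ and }\ \frac1l>\alpha,\qquad\text{or}\qquad\gamma=\tfrac32\ \text{ and }\ \frac1l>\alpha+\tilde\varsigma.
\]
\end{Cor}

\begin{proof}
We have $I<\infty$ exactly when $\gamma>\frac12$, and
\[
\beta(x)=\frac{\tilde\varsigma(2\gamma-1)}4x^{\gamma-3/2}+\frac{\kappa(x-\theta)}{\tilde\varsigma}x^{-\gamma-1/2}.
\]
Thus $\beta_\infty$ equals $\kappa/\tilde\varsigma$, $0$, $\tilde\varsigma/2$ or $\infty$, according as $\gamma=\frac12$, $\frac12<\gamma<\frac32$, $\gamma=\frac32$ or $\gamma>\frac32$. For $\gamma=\frac32$ we have $\beta\ge\beta_\infty$ on $[\theta,\infty)$, so Theorem~\ref{thm:markov}(iii) covers the critical height.
\end{proof}

For $\alpha l<1$, the uniqueness proved in \cite{DMMS} for the Heston and Bates models is therefore lost under an arbitrarily small increase of the exponent $\gamma$. Our second example is the $3/2$ model
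\begin{equation}\label{eq:32}
dz_t=\kappa z_t(\theta-z_t)dt+\tilde\varsigma z_t^{3/2}d\hat W_t.
\end{equation}

\begin{Cor}\label{cor:32}
In the model \eqref{eq:32} there is more than one indifference strategy if and only if $1/l>\alpha+\tilde\varsigma+2\kappa/\tilde\varsigma$.
\end{Cor}

\begin{proof}
As $1/z$ is a CIR process, $z$ does not reach $0$. We have $I<\infty$ and
\[
\beta(x)=\frac{\tilde\varsigma}2+\frac\kappa{\tilde\varsigma}-\frac{\kappa\theta}{\tilde\varsigma x}.
\]
So Theorem~\ref{thm:markov} applies for every $a>0$.
\end{proof}

\begin{Rem}
Uniqueness is not decided by the number of finite moments. In \eqref{eq:cev} with $\frac12<\gamma\le1$, the variance has moments of all orders, yet uniqueness fails whenever $a>0$. In \eqref{eq:32}, $\E z_t^p=\infty$ for $t>0$ and $p\ge2+2\kappa/\tilde\varsigma^2$, yet uniqueness holds for all small $a>0$.

The first of these examples also affects the reading of \cite[Corollary 37]{DMMS}, which asserts that the indifference strategy is optimal under a second moment condition and a constant Merton fraction. Without the exponential moment that gives uniqueness there, the assertion holds for $\underline\pi$ and for no other indifference strategy.
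\end{Rem}

\section{The Lognormal Case}\label{sec:gauss}

Non-uniqueness does not depend on the Markov property. Let
\begin{equation}\label{eq:gauss}
\sigma_t^2=\exp\Big(m(t)+\int_0^tk(t-u)d\hat W_u\Big).
\end{equation}
Here $m$ is continuous on $[0,T]$, and $k:(0,T]\to(0,\infty)$ is continuously differentiable, non-increasing and square-integrable. We assume that the Gaussian process in \eqref{eq:gauss} has continuous paths. A constant kernel gives the Hull--White model \cite{HuW} and an exponential kernel gives Scott's model \cite{Sco}. A multiple of $u^{H-1/2}$ with $0<H<\frac12$ gives the rough Bergomi model \cite{BFG}. In all these models, Remark~\ref{rem:Lp} applies for every $p>1$.

\begin{Thm}\label{thm:gauss}
In the model \eqref{eq:gauss} there is more than one indifference strategy if and only if $\alpha l<1$. In that case \eqref{R} holds.
\end{Thm}

The proof is in Appendix~\ref{app:C}. Combining Theorems~\ref{thm:markov} and~\ref{thm:gauss} with Theorem~\ref{thm:opt} and Proposition~\ref{prop:l}, we obtain the cost of choosing the wrong indifference strategy.

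\begin{Cor}\label{cor:loss}
Consider the model without jumps. Assume either \eqref{eq:gauss}, or \eqref{M} with $I<\infty$ and $\beta_\infty<\infty$. Then, as $l\downarrow0$,
\[
\mathcal L(\underline\pi^l)\le-\log(1-\alpha l)\longrightarrow0,\qquad\mathcal L(\overline\pi^l)\sim\frac1{2l^2}\,\E\int_0^T\sigma_t^2dt.
\]
\end{Cor}

Holding only the money market account before the crash has the loss $\frac{\alpha^2}2\E\int_0^T\sigma_t^2dt$. For small crashes, an indifference strategy can thus be worse than this by an arbitrarily large factor.

\appendix

\section{Proofs from Section~\ref{sec:set}}\label{app:A}

We use the usual comparison argument in the following form.

\begin{Lem}\label{lem:comp}
Let $\Delta$ be a continuous process such that $\Delta_T\le0$ and $\Delta^+$ is of class (D). Suppose that $\Delta+\int_0^\cdot g_sds$ is a local submartingale, where $g\le C\Delta$ on $\{\Delta>0\}$. Then $\Delta\le0$.
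\end{Lem}

\begin{proof}
By Tanaka's formula, $\Delta^++C\int_0^\cdot\Delta_s^+ds$ is a local submartingale, and it is of class (D). Hence $\E\Delta_t^+\le C\int_t^T\E\Delta_s^+ds$, and Gronwall's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
(i) Let $f^n_t=f_t$ on $\{\Lambda_t\le n\}$, and $f^n_t\equiv\Lambda_t$ elsewhere. These generators are $n$-Lipschitz, take values in $[0,\Lambda_t]$ and decrease to $f$. Consider the processes that are progressively measurable for the filtration of $\bar W$, with the norm $\E\int_0^Te^{2nt}|Y_t|dt$. On this space the map
\[
Y\mapsto\Big(\E_t\int_t^Tf^n_s(Y_s)ds\Big)_{t\le T}
\]
is a contraction. Its fixed point $Y^n$ has a continuous version, since Brownian martingales do. It is of class (D), because $0\le Y^n_t\le\E_t\int_0^T\Lambda_sds$.

Let $Y$ be a subsolution, or let $Y=Y^{n+1}$. Then $Y+\int_0^\cdot f^n_s(Y_s)ds$ is a submartingale, and Lemma~\ref{lem:comp} gives $Y\le Y^n$. So the $Y^n$ decrease to a process that dominates all subsolutions. By dominated convergence, this limit satisfies \eqref{eq:BSDE} for every $t$. Its continuous version is $\Uu$. The same argument with the increasing generators $f_t\one_{\{\Lambda_t\le n\}}$ yields $\Ul$.

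(ii) By \eqref{eq:Lip}, the forward equation has a unique pathwise solution. It meets $\Ul$ or $\Uu$ by time $T$, since $\Ul_T=\Uu_T$. The concatenated process $Y$ lies between the extremal solutions, so it is of class (D) and $Y_T=0$. Also $Y+\int_0^\cdot f_s(Y_s)ds$ is a local martingale. Hence $Y$ is a solution.

Conversely, every solution lies between $\Ul$ and $\Uu$, and satisfies the forward equation for some $N$. If $Y\le Y'$ are two solutions, then $\exp(-\int_0^t\Lambda_sds)(Y'_t-Y_t)$ is a non-negative local supermartingale by \eqref{eq:Lip}. It remains at zero once it gets there. So a solution that meets an extremal solution follows it from then on.
\end{proof}

\section{Proofs from Section~\ref{sec:markov}}\label{app:B}

We need three lemmas. The first records consequences of \eqref{M}.

\begin{Lem}\label{lem:growth}
Assume \eqref{M}. If $\beta_\infty<\infty$, then $1+x\le Ce^{jF(x)}$ for some $j>0$ and all $x>0$. In particular, $F(\infty)=\infty$. If $\beta_\infty<0$, then $\eta$ is bounded on $[1,\infty)$.
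\end{Lem}

\begin{proof}
For $x\ge1$, the definition of $\beta$ gives $\eta'\le2\beta+4c_\mu/\eta$. If $\beta_\infty<\infty$, then $\eta'\le C$ wherever $\eta\ge1$. Thus $\eta(x)\le Cx$ and $F(x)\ge C^{-1}\log x$ for $x\ge1$. If $\beta_\infty<0$, then $\eta'(x)<0$ whenever $x$ and $\eta(x)$ are both large.
\end{proof}

The second lemma gives, for every speed below $a/2$, a front that rises from exposure $0$ to any large exposure within a finite distance.

\begin{Lem}\label{lem:front}
Let $0<c<a/2$. For every sufficiently large $K$ there are $R>0$ and a continuous non-decreasing function $\phi:\mathbb R\to[0,K]$ with the following properties. It vanishes on $(-\infty,0]$ and equals $K$ on $[R,\infty)$. Its derivative is continuous except for an upward jump at $0$. Outside a finite set, $\phi''$ is continuous and bounded, and
\begin{equation}\label{eq:front}
\phi''-2c\phi'+q(\phi)^2\ge0.
\end{equation}
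\end{Lem}

\begin{proof}
Let $\varepsilon=a-2c$ and $\varepsilon_0=\min\{\varepsilon/2,\varepsilon^2/(8c)\}$. For $y\in[0,K]$ define
\[
p(y)=\min\Big\{\max\{q(y)+\varepsilon,\varepsilon_0\},\ \varepsilon\sqrt{K-y}\Big\}.
\]
This function is continuous, consists of at most three smooth pieces, and satisfies $0<p\le a+\varepsilon$ on $[0,K)$. We check that $G=pp'-2cp+q^2$ is non-negative on each piece.

Where $p=q+\varepsilon$, equation \eqref{eq:q} gives
\[
G=(q+\varepsilon)(a-q-2c)+q^2=\varepsilon^2.
\]
Where $p=\varepsilon_0\ge q+\varepsilon$, we have $q\le-\varepsilon/2$, so $G\ge-2c\varepsilon_0+\varepsilon^2/4\ge0$. Where $p=\varepsilon\sqrt{K-y}$, we have $y\ge K-(1+a/\varepsilon)^2$ and
\[
G\ge-\frac{\varepsilon^2}2-(a-\varepsilon)(a+\varepsilon)+q^2=\frac{\varepsilon^2}2-(a^2-q^2).
\]
This is non-negative for large $K$, because $q(y)\to a$ as $y\to\infty$.

Put $R=\int_0^Kdy/p(y)<\infty$. On $[0,R]$, let $\phi$ be the inverse of $y\mapsto\int_0^ydu/p(u)$, and extend it by constants. Then $\phi'=p(\phi)$ and, piecewise, $\phi''=(pp')(\phi)$ on $(0,R)$. Also $\phi'(R)=0$. The assertions follow.
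\end{proof}

The third lemma blocks all fronts. It does not require the Markov property.

\begin{Lem}\label{lem:barrier}
Let $a>0$. Suppose there is a process $\xi\ge0$ with $d\xi_t=b_tdt+v_td\hat W_t$ such that, for a constant $C_0\ge0$,
\begin{equation}\label{eq:lyap}
b_t\le C_0-\frac a2\max\{v_t^2,\sigma_t^2\}.
\end{equation}
Suppose also that $\sigma$ is bounded on $\{\xi\le n\}$ for each $n$. Then the indifference strategy is unique.
\end{Lem}

\begin{proof}
By Theorem~\ref{thm:opt}, we have to show that $w=(\Uu-y^M)^+$ vanishes. For $u\ge0$ put
\[
Q(u)=a(1-e^{-u})\in[0,a),\qquad g_t(u)=\big(\tfrac12\sigma_t^2+c_J\big)Q(u)^2.
\]
By \eqref{eq:q} and Tanaka's formula, $w+\int_0^\cdot g_s(w_s)ds$ is a submartingale, and $w_T=0$.

Write $V=\max\{v^2,\sigma^2\}$ and $X_t=\xi_t+(C_0+ac_J)(T-t)$. Then $X\ge0$, and the drift of $X$ is at most $-a(\frac12V+c_J)$. A non-negative local supermartingale is a supermartingale, so
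\begin{equation}\label{eq:wX}
w_t\le a^2\,\E_t\int_t^T\big(\tfrac12\sigma_s^2+c_J\big)ds\le aX_t.
\end{equation}

For $\delta>0$ consider the slightly steeper wave
\[
\psi(x)=\log\frac{a+\delta e^{(a+\delta)x}}{a+\delta},\qquad x\ge0.
\]
It satisfies $\psi\ge0$, $\psi'=Q(\psi)+\delta$ and $\psi''=(a-Q(\psi))\psi'\ge0$. The drift of $\psi(X)$ is therefore at most
\[
\psi'\Big[-a\big(\tfrac12V+c_J\big)+\tfrac12V\big(a-Q(\psi)\big)\Big]=-\psi'\Big[\tfrac12VQ(\psi)+ac_J\Big]\le-g\big(\psi(X)\big).
\]
Since $\psi$ has asymptotic slope $a+\delta$, there is an $n_\delta$ such that $\psi(x)\ge ax$ for $x\ge n_\delta$. By \eqref{eq:wX}, we have $\xi\le X\le n_\delta$ on $\{w>\psi(X)\}$. On this set $\sigma$ is bounded, and hence
\[
g(w)-g(\psi(X))\le C_\delta\big(w-\psi(X)\big).
\]
As $(w-\psi(X))^+\le w$ is of class (D), Lemma~\ref{lem:comp} gives $w\le\psi(X)$. Letting $\delta\downarrow0$ yields $w=0$.
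\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
If $\beta_\infty<\infty$, Lemma~\ref{lem:growth} shows that $F$ maps $[1,\infty)$ bijectively onto $[F(1),\infty)$, and then
\begin{equation}\label{eq:I}
\int_{F(1)}^\infty\frac{du}{F^{-1}(u)}=I.
\end{equation}

\smallskip\noindent\textbf{Case 1: $I<\infty$ and $\beta_\infty<a/2$.}
Choose $c\in(0,a/2)$, $\delta>0$ and $x_*\ge1$ such that $\beta\le c-\delta$ on $[x_*,\infty)$. By \eqref{eq:I}, for $t_0\in[0,T)$ close enough to $T$ the relation
\[
\int_{\Gamma(t)}^\infty\frac{du}{F^{-1}(u)}=\delta\big(T-(t\vee t_0)\big)
\]
defines a function $\Gamma:[0,T)\to[F(x_*),\infty)$. It satisfies $0\le\Gamma'\le\delta F^{-1}(\Gamma)$ and $\Gamma(T-)=\infty$.

Take a large $K>y^M$ and $\phi$ as in Lemma~\ref{lem:front}, and set
\[
Y_t=\phi\big(F(z_t)-\Gamma(t)\big)\quad\text{for }t<T,\qquad Y_T=0.
\]
The process $Y$ is bounded. It is continuous, since each path vanishes near $T$. Apply the It\^o--Tanaka formula on $[0,T)$. The kink of $\phi$ at $0$ contributes a non-decreasing local time term. Apart from this term, $Y$ has no drift on $\{F(z)\le\Gamma\}$. On $\{F(z)>\Gamma\}$ we have $z\ge F^{-1}(\Gamma)\ge x_*$. By \eqref{eq:F} and \eqref{eq:front}, the drift of $Y$ there is
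\[
\tfrac12z\phi''-\big(\beta(z)z+\Gamma'\big)\phi'\ge\tfrac12z\big(\phi''-2c\phi'\big)\ge-\tfrac12z\,q(Y)^2\ge-f(Y).
\]
So $Y+\int_0^\cdot f_s(Y_s)ds$ is a local submartingale on $[0,T)$. It is dominated by $K+\int_0^T\Lambda_sds$, and is therefore a submartingale on $[0,T]$. Thus $Y$ is a subsolution, and $\Uu\ge Y$. In particular,
\[
\Uu_t\ge K\quad\text{whenever $t\le t_1$ and }z_t\ge x_1:=F^{-1}\big(\Gamma(t_1)+R\big).
\]

In the coordinate $\int dx/\varsigma(x)$, the process $z$ is a Brownian motion with locally bounded drift. By Girsanov's theorem, from any starting point it exceeds $x_1$ within any given positive time with positive probability. Together with the Markov property and the continuity of paths, this gives \eqref{R}. Theorems~\ref{thm:set} and~\ref{thm:opt} complete the proof of (i).

\smallskip\noindent\textbf{Case 2: the hypothesis of (iii).}
By \eqref{eq:F}, the process $\xi=F(z)$ satisfies \eqref{eq:lyap}. Since $F(\infty)=\infty$, Lemma~\ref{lem:barrier} applies.

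\smallskip\noindent\textbf{Case 3: $\beta_\infty>a/2$.}
Now $F$ may be bounded. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\beta_\infty>a/2$, and put
\[
\xi=(1-\varepsilon)F(z)+\frac\varepsilon a\log(1+z),\qquad u=\frac{\varsigma(z)}{a(1+z)}.
\]
By \eqref{eq:F} and \eqref{M}, the drift of $\xi$ satisfies $b\le C-\frac a2z-\frac a2\varepsilon u^2$. By convexity of the square, its diffusion coefficient satisfies $v^2\le(1-\varepsilon)z+\varepsilon u^2$. Hence $\max\{v^2,z\}\le z+\varepsilon u^2$, and Lemma~\ref{lem:barrier} applies again.

\smallskip\noindent\textbf{Case 4: $I=\infty$ and $\beta_\infty<\infty$.}
If $\beta_\infty$ is finite, let $\xi=F(z)$ and $h(u)=CF^{-1}(u\vee F(1))$. If $\beta_\infty=-\infty$, let $\xi=\int_0^z\chi(u)du$ and $h(u)=C(1+u)$. In both cases $h$ is positive, continuous and non-decreasing, and $\int^\infty du/h(u)=\infty$. Write $d\xi=b\,dt+v\,d\hat W$. For suitable $C$ and $j>0$, \eqref{M}, \eqref{eq:F} and Lemma~\ref{lem:growth} give
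\begin{equation}\label{eq:h}
\max\{\Lambda_t,b_t,v_t^2\}\le h(\xi_t),\qquad1+z_t\le Ce^{j\xi_t}.
\end{equation}

Let $M=1+(j+1)+\frac12(j+1)^2$ and $n>\xi_0$. The solution of $\Gamma'=Mh(\Gamma)$ with $\Gamma(0)=n$ exists for all times. Put
\[
H(t)=\int_0^th(\Gamma(s))ds=\frac{\Gamma(t)-n}M,\qquad\varrho=\inf\{t:\xi_t=\Gamma(t)\}\wedge T,
\]
and $\Delta=\Uu-\Ul$. By \eqref{eq:Lip}, \eqref{eq:apriori} and \eqref{eq:h}, the process $e^H\Delta$ stopped at $\varrho$ is a bounded submartingale. Since $\Delta_T=0$,
\[
\Delta_0\le C\,\E\big[e^{H(\varrho)+j\Gamma(\varrho)}\one_{\{\varrho<T\}}\big].
\]
By \eqref{eq:h}, the process $N_t=\exp\big((j+1)\xi_t-(M-1)H(t)\big)$ is a supermartingale up to $\varrho$. On $\{\varrho<T\}$ we have $N_\varrho=e^{n+H(\varrho)+j\Gamma(\varrho)}$. Therefore
\[
\Delta_0\le Ce^{(j+1)\xi_0-n},
\]
with $C$ independent of $n$. Letting $n\to\infty$ gives $\Delta_0=0$, and Theorem~\ref{thm:set} yields uniqueness. Cases 3 and 4 together prove (ii).
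\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bubble}]
Let $\tilde z$ solve \eqref{eq:z} with $\mu(x)$ replaced by $\mu(x)+\frac a2\sqrt x\,\varsigma(x)$. We use \cite[Corollary 2.2 and the remark after Theorem 2.1]{MU}: since $z$ stays in $(0,\infty)$, the stochastic exponential is a martingale on $[0,T]$ if and only if $\tilde z$ almost surely never leaves $(0,\infty)$. By the comparison theorem for SDEs, $\tilde z\ge z$. So only explosion has to be examined.

In Case 1 above, the generator of $F(\tilde z)$ on $[F(x_*),\infty)$ has the form $F^{-1}(u)\big(\frac12\partial_{uu}+\tilde\beta(u)\partial_u\big)$ with $\tilde\beta\ge\delta$. Then
\[
\int_{F(x_*)}^\infty\frac2{F^{-1}(u)}\int_u^\infty\exp\Big(-2\int_u^y\tilde\beta(s)ds\Big)dy\,du\le\frac I\delta<\infty.
\]
By Feller's test \cite[Theorem 5.5.29]{KS}, $\tilde z$ explodes with positive probability.

In Cases 2--4, $\xi$ is a non-negative function of the variance that tends to infinity with it. Evaluated at $\tilde z$, it has drift $b+\frac a2\sqrt{\tilde z}\,v$. In Cases 2 and 3 this is at most $C_0$, by \eqref{eq:lyap}. In Case 4 it is at most $Ch(\xi)$, by \eqref{eq:h}, so the concave unbounded function $\int_0^\xi du/h(u)$ of $\xi$ has drift at most $C$. In each of these cases explosion is impossible.
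\end{proof}

\section{Proof from Section~\ref{sec:gauss}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Theorem~\ref{thm:opt}, it suffices to prove \eqref{R} when $a>0$. Fix $K>y^M$, $t_0\in[0,T)$ and $N>0$.

\smallskip\noindent\textbf{Step 1: Sets that sustain a large exposure.}
Let $D\subset[0,T]\times\Omega$ be progressively measurable for the filtration of $\hat W$, with sections $D_t\subset\Omega$. Put
\[
Y_t=\tfrac12q(K)^2\,\E_t\int_t^T\sigma_s^2\one_{D_s}ds.
\]
Suppose that $Y_t\ge K$ a.s.\ on $D_t$, for every $t$. Since $q$ is positive and increasing on $[K,\infty)$, we have $f_t(Y_t)\ge\frac12q(K)^2\sigma_t^2\one_{D_t}$. So $Y$ is a subsolution, and $\Uu_t\ge K$ a.s.\ on $D_t$.

We take for $D$ a shrinking tube around an exploding curve. For $u\in[t_0,T)$ let
\[
\varepsilon_u=(T-u)^2,\qquad\Gamma(u)=\int_{t_0}^u\frac{ds}{\varepsilon_s}=\frac1{T-u}-\frac1{T-t_0},\qquad X_u=\hat W_u-\hat W_{t_0}-\Gamma(u).
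\]
Let $E=\{\sup_{u\le t_0}|\hat W_u|\le N\}$. For some $t_1\in[\frac12(t_0+T),T)$, to be chosen below, set
\[
D_t=E\cap\big\{|X_u|\le2\varepsilon_u\text{ for all }u\in[t_0,t]\big\}\cap\big\{|X_t|\le\varepsilon_t\big\},\qquad t\in[t_1,T),
\]
and $D_t=\emptyset$ otherwise. In Steps 2 and 3 we fix $t\in[t_1,T)$ and $s\in[t+\frac12\varepsilon_t^2,t+\varepsilon_t^2]$. The constants there do not depend on $t_1$, $t$ or $s$.

\smallskip\noindent\textbf{Step 2: Staying in the tube.}
If $t_1$ is close to $T$, then $t+\varepsilon_t^2<T$ and $\varepsilon_u\ge\frac34\varepsilon_t$ on $[t,t+\varepsilon_t^2]$. Conditionally on $\mathcal F_t$, and on $D_t$, the process
\[
u\mapsto X_{t+\varepsilon_t^2u}/\varepsilon_t,\qquad u\in[0,1],
\]
is a Brownian motion started in $[-1,1]$, with a deterministic drift bounded by $\frac43$. The event $D_s$ occurs if this process stays in $[-\frac32,\frac32]$ on $[0,1]$ and in $[-\frac34,\frac34]$ on $[\frac12,1]$. Without drift, the probability of this is bounded below uniformly in the starting point. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, the same is true with the drift. Thus there is an absolute constant $p_0>0$ with
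\[
\Pb(D_s\mid\mathcal F_t)\ge2p_0\quad\text{on }D_t.
\]

\smallskip\noindent\textbf{Step 3: The variance in the tube.}
We decompose
\begin{align*}
\log\sigma_s^2=m(s)&+\int_0^{t_0}k(s-u)d\hat W_u+\int_{t_0}^tk(s-u)dX_u\\
&+\int_{t_0}^tk(s-u)d\Gamma(u)+\int_t^sk(s-u)d\hat W_u.
\end{align*}
The function $u\mapsto k(s-u)$ is continuously differentiable and non-decreasing on $[0,t]$. On $D_t$, integration by parts bounds the absolute value of the first integral by $2Nk(\frac12(T-t_0))$. Integrating by parts twice bounds that of the second by
\[
k(s-t)\varepsilon_t+2\int_{t_0}^t\varepsilon_u\,d_uk(s-u)\le3k(s-t)\varepsilon_t+4T\|k\|_{L^1}.
\]
Since $k$ is non-increasing, $k(u)\sqrt u\le\|k\|_{L^2}$, and so $k(s-t)\varepsilon_t\le\sqrt2\,\|k\|_{L^2}$.

The third integral is at least $k(T)\Gamma(t)$. The fourth is centred Gaussian, is independent of $\mathcal F_t$, and has variance at most $\|k\|_{L^2}^2$. For a suitable $C$, it is smaller than $-C$ with probability at most $p_0$.

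\smallskip\noindent\textbf{Step 4: Conclusion.}
Combining Steps 2 and 3 and integrating over $s$, we find a constant $c>0$, independent of $t_1$ and $t$, such that
\[
\E_t\int_t^T\sigma_s^2\one_{D_s}ds\ge c\,(T-t)^4\exp\Big(\frac{k(T)}{T-t}\Big)\quad\text{on }D_t.
\]
Choose $t_1$ so close to $T$ that the right-hand side exceeds $2K/q(K)^2$ on $[t_1,T)$. By Step 1, $\overline\pi_t>\alpha$ a.s.\ on $D_t$.

Wiener measure has full support, so $\Pb(D_t\mid\mathcal F_{t_0})>0$ on $E$ for all $t\in[t_1,T)$. This proves the inequality in \eqref{R} at time $t_0$ on the event $E$. As $N$ and $t_0$ were arbitrary, \eqref{R} follows.
\end{proof}

\end{document}
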